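# THE LIMITS OF STRONG CONVERGENCE: WORST-CASE STALLING IN NETWORKS WITH SAME-SIGN ARCS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The strongly convergent algorithm of Elam, Glover and Klingman selects the outgoing arc so that node potentials never decrease during degenerate pivots, whichever profitable arcs enter. On an $N$-node network with multipliers $\pm1$ and integer costs of magnitude at most $C$, this limits a run of degenerate pivots to $2N^2C$. The guarantee assumes that no arc has two multipliers of the same sign. We determine how far it can be extended when such arcs are admitted, keeping multipliers $\pm1$ and leaving the choice of profitable incoming arcs to an adversary. We show that (1) with costs in $\{0,1\}$, every leaving rule can be forced to make $N^{\Omega(\log N)}$ consecutive degenerate pivots, even if it is randomized and has unlimited memory and computing time; (2) with polynomially bounded integer costs, a polynomial guarantee is possible if and only if the number of same-sign arcs is polylogarithmic in $N$; and (3) both facts follow from a formula that gives the best possible guarantee, up to a constant factor in the exponent, in terms of $N$, $C$ and the number of same-sign arcs.

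## 1. INTRODUCTION

In a generalized network problem, each column of the constraint matrix has one or two nonzero entries, called the multipliers of an arc. The simplex method often *stalls* on such problems: it makes a long run of pivots that leave the flow unchanged. Elam, Glover and Klingman [7] addressed this with the strongly convergent (SC) algorithm, which extends the methods of Cunningham [3] and of Barr, Glover and Klingman [2] for pure networks. The SC algorithm accepts any profitable incoming arc and controls only the outgoing arc. It is *uniformly converging*, meaning that a degenerate pivot can only increase node potentials.

This requires the two multipliers of each arc to have opposite signs. The last section of [7] argues that uniform convergence is lost once *same-sign arcs* are present. That argument locates the steps at which the SC proof fails. It does not exclude a rule of another design whose measure of progress is almost as good, and it does not say how much is lost.

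The purpose of this paper is to answer these questions. We consider multipliers $\pm1$, that is, the bidirected networks of Edmonds and Johnson [6], which include fractional matching problems. Here uniform convergence has a definite value: with small integer costs, it bounds every stall by a polynomial. We prove that no leaving rule retains such a bound in the presence of same-sign arcs. More precisely, consider networks with $N$ nodes, integer costs of magnitude at most $C$, and at most $k$ same-sign arcs, where $2\le k\le N$. The best bound on a stall that a leaving rule can guarantee, over all choices of profitable incoming arcs, is

$$
W^{\Theta(1+\delta)},\qquad\text{where } W=NC,\quad t=\frac{\log W}{\log k},\quad \delta=\frac{\log k}{\log(1+t)}. \tag{1}
$$

The main result is the lower bound, which is insensitive to three natural remedies. (1) It holds for every sequence of outgoing arcs, so it covers all perturbation schemes, fixed or adaptive, and all restrictions on the topology of the basis. (2) It starts from a nondegenerate basis, so the rule has no initial basis to choose. (3) No nondegenerate pivot is available during the stall, so screening for such pivots does not help.

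Earlier bounds are of a different kind. Cunningham [4] showed that particular anti-cycling rules can stall exponentially long on pure networks. For a uniformly converging rule this requires exponentially large costs. Orlin [11] identified the SC rule with a lexicographic rule. Polynomial bounds on stalling in pure networks, for arbitrary costs, are obtained in [1, 4, 9, 11] by also prescribing the incoming arc. Kukharenko and Sanità [10] obtain a linear bound for any linear program by prescribing both variables, given an improving direction. Disser, Loho, Maat and Mosis [5] give lower bounds for classes of entering rules with restricted information. We know of no earlier superpolynomial lower bound that holds for all leaving rules with small costs.

Our lower bound uses a sum-of-squares argument of the kind familiar from balancing games [12]. The upper bound, which shows that the lower bound is sharp, applies Wolfe's recursive perturbation [13] with specially chosen vectors. The use of logarithmically many layers of small weights has a precedent in the work of Fenner, Gurjar and Thierauf [8] on matchings.

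## 2. PROBLEM STATEMENT

A *unit problem* is a linear program

$$
\text{Minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad 0\le x\le U,
$$

in which $A$ has full row rank, each column has one or two nonzero entries, each of these is $\pm1$, and $c$ is integral. The capacities $U$ are positive and may be infinite. Rows are nodes and columns are arcs. Parallel arcs are allowed. Let $E^v$ be the unit vector of node $v$. A column $\pm E^v$ is a self-loop, a column $E^u-E^v$ is an ordinary arc, and a column $\pm(E^u+E^v)$ is a same-sign arc.

A basis $B$ determines node potentials by $\pi^TB=c_B^T$. As in [7], the reduced cost of an arc with column $a$ and cost $c_a$ is $a^T\pi-c_a$. A nonbasic arc is *profitable* if it has zero flow and positive reduced cost, or is at capacity and has negative reduced cost.

When a profitable arc enters, the arcs that first reach a bound are *blocking*. The incoming arc may be one of them. A *leaving rule* selects one blocking arc. It may use the whole problem, the whole history and random bits. A pivot is *degenerate* if the flow does not change, and a *stall* is a run of consecutive degenerate pivots.

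Define $L(N,C,k)$ to be the least number $T$ for which some leaving rule keeps every stall to at most $T$ pivots. The guarantee must hold on all unit problems with at most $N$ nodes, costs of magnitude at most $C$, and at most $k$ same-sign arcs. It must also hold from every feasible basis and for every choice of profitable incoming arcs.

Throughout, $C$ is a positive integer, logarithms have base 2, and $W,t,\delta$ are as in (1). Note that $t\ge1$.

## 3. BACKGROUND

**Remark 1:** For any basis of a unit problem, the entries of $B^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$. Hence each potential is a multiple of $\frac12$ of magnitude at most $W$. Without same-sign arcs, the potentials are integers.

**Proof:** Each component of the basis graph is a tree with one further arc. This arc is either a self-loop or closes a cycle with independent columns, and such a cycle contains a same-sign arc. To represent $E^v$, put coefficients $\pm1$ on the path from $v$ to the self-loop or cycle. Then put $\pm1$ on the self-loop, or $\pm\frac12$ on each arc of the cycle. Finally, $\pi_v=c_B^TB^{-1}E^v$. ∎

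Theorem 4 of [7] states that, starting from an SC basis, every potential that changes in a degenerate pivot of the SC algorithm increases. Some potential changes in each such pivot, because the reduced cost of the incoming arc becomes zero. Remark 1 therefore gives the benchmark for our results.

**Remark 2:** On a unit problem without same-sign arcs, a stall of the SC algorithm has at most $2N^2C$ pivots.

## 4. BASES AND FORESTS

### 4.1 The Forest Game

A position of the *forest game* consists of a rooted forest on $n$ nodes and a vector $h\in\mathbb Z^n$ of *heights*. Initially all nodes are isolated and $h=0$.

For a node $v$, let $r(v)$ be the vector that equals $+1$ at $v$, alternates in sign from level to level in the subtree of $v$, and vanishes elsewhere. The first player has three kinds of move.

- **Push** a root $v$. This adds $r(v)$ to $h$.
- **Link** two roots. The second player names one of them, say $v$. Then $r(v)$ is added to $h$, and $v$ becomes a child of the other root.
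- **Cut** a child $v$ of a root. This adds $r(v)$ to $h$, and $v$ becomes a root.

The first player wants to make many moves while keeping the heights small in magnitude.

The obstruction noted in [7] is already visible here. The node named in a link rises, and it falls when its new parent is pushed.

### 4.2 Realizing the Game by Degenerate Pivots

**Theorem 1:** For positive integers $n,Q,C$, there is a unit problem with at most $2n+8nQ/C$ nodes, costs in $\{0,\dots,C\}$ and $n$ same-sign arcs, together with a nondegenerate feasible basis, that has the following property. Suppose the first player can force $T$ moves on $n$ nodes while keeping $\|h\|_\infty\le Q$. Then, against every leaving rule, profitable arcs can be chosen so that $n$ nondegenerate pivots are followed by a stall of $T$ pivots. The flow is optimal throughout this stall.

**Proof:** *The network.* For $i=1,\dots,n$, create two *terminals* $i^+$ and $i^-$. Write $\bar v$ for the partner of a terminal $v$. Give each terminal $v$ a chain of nodes $v_0=v,v_1,\dots,v_J$, where $J=\lfloor4Q/C\rfloor$.

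The *frame* consists of the arcs $E^{i^+}+E^{i^-}$ of cost 0 and the arcs $E^{v_j}-E^{v_{j-1}}$ of cost $C$. Let $b$ be the sum of the frame columns. The frame will always be basic, so

$$
\pi(\bar v)=-\pi(v),\qquad \pi(v_j)=\pi(v)+jC .
$$

For each integer $\gamma\in[0,4Q]$, write $\gamma=jC+\gamma'$ with $0\le\gamma'<C$. Add the following arcs, each of cost $\gamma'$.

- For each terminal $v$, add the *pin* $[v;\gamma]$ with column $-E^{\bar v_j}$. Its reduced cost is $\pi(v)-\gamma$.
- For terminals $u,v$ belonging to different pairs, add the arc $[u,v;\gamma]$ with column $E^u-E^{\bar v_j}$. Its reduced cost is $\pi(u)+\pi(v)-\gamma$.

The pins $[i^-;Q]$ have capacity 1, and all other arcs are uncapacitated. The only same-sign arcs are the $n$ in the frame.

The frame columns are independent, and the quotient by their span has dimension $n$. In the quotient we have

$$
E^{\bar v}\equiv-E^v,\qquad [v;\gamma]\equiv E^v,\qquad [u,v;\gamma]\equiv E^u+E^v. \tag{2}
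$$

These relations determine the coefficients of the non-frame arcs in every basis representation.

*The first $n$ pivots.* Start with the frame and the pins $[i^+;Q]$ basic, and the pins $[i^-;Q]$ at capacity. The columns of the two pins of pair $i$ add up to minus a sum of distinct frame columns of that pair. Hence the basic pins have flow 1 and the frame arcs have flow 1 or 2. This basis is nondegenerate.

The pin $[i^-;Q]$ has reduced cost $-2Q$, so it is profitable. Let it enter. The flows on the two pins of pair $i$ fall to zero together, and the leaving rule decides which pin is basic afterwards. Denote simply by $i$ the terminal whose pin is basic.

After doing this for every pair, we have $\pi(i)=Q$ for all $i$. The flow is 1 on the frame and 0 elsewhere. It is optimal, since setting all terminal potentials to zero leaves no arc profitable.

*The stall.* To a position of the game, associate the potentials $\pi(i)=Q-h_i$ and the basis consisting of

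- the frame,
- the pin $[v;\pi(v)]$ for each root $v$, and
- the arc $[u,v;\pi(u)+\pi(v)]$ for each forest edge $uv$.

These arcs exist because $\|h\|_\infty\le Q$. The current basis corresponds to the initial position. Each move is realized by an incoming arc of reduced cost 1, whose representation is read from (2).

- To push $v$, enter $[v;\pi(v)-1]$. It is represented by the pin of $v$, which must leave.
- To link $u$ and $v$, enter $[u,v;\pi(u)+\pi(v)-1]$. It is represented by the sum of the two pins, and either may leave. The node whose pin leaves is the node named by the second player.
- To cut $v$ from the root $u$, enter $[v;\pi(v)-1]$. It is represented by the arc of the edge $uv$ minus the pin of $u$. The arc of the edge must leave.

In each case a basic arc with zero flow has a positive coefficient, so the pivot is degenerate. Frame arcs have positive flow and cannot block. The potentials $\pi-r(v)$ on the terminals $1,\dots,n$ satisfy the equations of the new basis. Thus the new basis corresponds to the new position. ∎

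## 5. THE STALLING STRATEGY

### 5.1 Fundamental Definitions

For a set $X$ of roots, put $r(X)=\sum_{v\in X}r(v)$. This vector has entries in $\{0,\pm1\}$. To *push* $X$ is to push each of its members once.

A *duel* between disjoint nonempty sets of roots $X$ and $Y$ repeatedly links a remaining root of $X$ with a remaining root of $Y$, until one set has no roots left. The other set *wins*, and its remaining roots are the *survivors*. To *undo* a duel is to cut its links in reverse order. This is legal once all later links on its trees have been undone, and it restores the forest.

**Remark 3:** If $X$ wins and $X'$ is the set of survivors, then $r(X')=r(X)-r(Y)$, where the right side is evaluated before the duel.

**Proof:** When $v$ becomes a child of $u$, the vector $r(u)$ is replaced by $r(u)-r(v)$, and $v$ ceases to be a root. So each link preserves $r(\text{remaining roots of }X)-r(\text{remaining roots of }Y)$. ∎

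**Remark 4:** A strategy for isolated nodes can be played on an equally large set of roots in any forest. The heights of these roots change as in the original game. If the height of one such root $v$ has changed by $y$, then the heights on its original tree have changed by $y\,r(v)$, with $r(v)$ evaluated at the start.

**Proof:** The chosen roots are linked only to one another, so all moves are legal and affect them as before. No move changes $h_u+h_w$ for an edge $uw$ that stays in the forest. ∎

A *bundle* is either one isolated node or the set of survivors of a duel between two sets of at most $g$ isolated nodes, where $g$ is a parameter. The trees of a bundle contain at most $2g$ nodes. To *dissolve* a bundle is to undo its duel, if it has one.

### 5.2 The Strategy

Fix positive integers $g,m,G$ and an integer $\ell\ge0$. Put

$$
n=(7g)^\ell m,\qquad s=8Gn^3,\qquad D=s^2,
$$

and assume that

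$$
\binom mg>2gD+1. \tag{3}
$$

For $j=0,\dots,\ell$ we define Strategy $j$, played on $n_j=(7g)^jm$ isolated nodes. It will have three properties.

**(a)** It ends after at least $G^j$ moves.

**(b)** At the end, all nodes are isolated and all heights are at most $2(j+1)D$.

**(c)** At all times, $\|h\|_\infty\le7(j+1)^2D$.

Strategy 0 is a single push. Suppose that Strategy $j-1$ has these properties, and write

$$
\nu=n_{j-1},\qquad \rho=2jD .
$$

To *spend* a family of $\nu$ bundles, choose one root from each and play Strategy $j-1$ on the chosen roots. Then push the roots of the family until each has risen by exactly $\rho$ since the spending began. This is possible by (b) and Remark 4. Spending restores the forest and adds $\rho\,r(X)$ to $h$, where $X$ is the set of all roots of the family.

Strategy $j$ maintains $\nu$ bundles called *seeds*, whose roots form a set $S$, and an integer *credit* $\sigma$. The credit records how far the seeds have been lowered in advance, so that spending may raise them again. Between rounds, all nodes outside the seed trees are isolated, and we define the *error* $z\in\mathbb Z^{n_j}$ by

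$$
h=\rho\chi+z-\sigma\,r(S). \tag{4}
$$

Here $\chi$ is the indicator vector of the initial seeds.

The idea is to hold a duel in which both outcomes help the first player. If the seeds lose, their credit grows at little cost. If they win, their credit is passed to twice as many bundles.

**Strategy $j$**

1. Take $\nu$ isolated nodes as seeds and set $\sigma=\rho$. Thus $z=0$.

2. Begin a round, and let $z$ be the error at this moment. Form $2\nu$ new bundles in succession. For each, choose disjoint nonempty sets $X,Y$ of at most $g$ nodes, outside the trees of all existing bundles, with $\sum_{v\in X}z_v=\sum_{v\in Y}z_v$. Hold a duel between $X$ and $Y$. Let $F$ be the set of all roots of the new bundles.

3. Hold a duel between $S$ and $F$.

   (i) If $F$ wins, push the survivors $s$ times. Undo this duel, dissolve the new bundles, and increase $\sigma$ by $s$. If now $\sigma=2\rho$, spend the seeds and set $\sigma=\rho$.

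   (ii) If $S$ wins, push the survivors $\rho$ times and undo this duel. Push $S$ another $\sigma-\rho$ times and dissolve the seeds. Spend $\nu$ of the new bundles and dissolve them. Make the other $\nu$ bundles the seeds, and set $\sigma=\rho$.

4. If fewer than $G$ spendings have occurred in this execution of Strategy $j$, return to instruction 2. Otherwise push $S$ a further $\rho$ times, dissolve the seeds, and stop.

### 5.3 Properties of the Strategy

**Theorem 2:** Under assumption (3), the first player can force at least $G^\ell$ moves on $n$ nodes while keeping $\|h\|_\infty\le7(\ell+1)^2D$.

**Proof:** We show by induction that Strategy $j$ is well defined and satisfies (a)–(c). The case $j=0$ is clear, so let $j\ge1$.

*Number of rounds.* The number $\rho$ is a multiple of $s$. Hence $\rho\le\sigma<2\rho$ at the start of each round, and a spending occurs at least once in every $\rho/s$ rounds. Since $2j\le7^j\le n$, we have $\rho\le nD$. There are therefore at most $Gns$ rounds.

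*Existence of the new bundles.* Suppose that $\|z\|_2\le D$ at the start of a round. At most $3\nu$ bundles exist at any time, so at least $7g\nu-6g\nu\ge m$ nodes lie outside their trees. The sum of $z$ over any $g$ of these nodes is an integer in $[-gD,gD]$. By (3), two different $g$-element sets have the same sum. Removing their intersection gives $X$ and $Y$.

By Remark 3, the vector of the resulting bundle is the difference of the indicator vectors of $X$ and $Y$, in one order or the other. Consequently

$$
z^Tr(F)=0, \tag{5}
$$

whatever the second player does.

*Change of the error.* Let $\eta$ be the total change of $h$ caused by the links and cuts of the round, excluding those inside a spending. All these links precede all these cuts, so there are fewer than $n$ of each. Thus $\|\eta\|_\infty\le2n$. In the next two paragraphs, $r(S)$ and $r(F)$ are evaluated just before instruction 3.

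In case (i), the pushes add $s(r(F)-r(S))$ to $h$, and $\sigma$ grows by $s$. A spending, if there is one, adds $\rho\,r(S)$ to $h$ and reduces $\sigma$ by $\rho$. By (4), the new error is $z+s\,r(F)+\eta$.

In case (ii), let $F'$ be the set of roots of the new seeds. The pushes and the spending together add

$$
\rho\bigl(r(S)-r(F)\bigr)+(\sigma-\rho)\,r(S)+\rho\,r(F\setminus F')=\sigma\,r(S)-\rho\,r(F')
$$

to $h$. By (4), the new error is $z+\eta$.

In both cases the new error is $z+sf+\eta$, where $\|f\|_\infty\le1$ and, by (5), $z^Tf=0$. Since $s\ge2n$, the increase in $\|z\|_2^2$ is

$$
2z^T\eta+\|sf+\eta\|_2^2\le4n^{3/2}D+n(s+2n)^2\le8n^2D .
$$

Over at most $Gns$ rounds the total increase is at most $8Gn^3sD=D^2$. By induction on the rounds, $\|z\|_2\le D$ holds at the start and end of every round. In particular, instruction 2 can always be carried out.

*Properties (a) and (b).* Strategy $j-1$ is played $G$ times, which gives (a). After the last round, $\sigma=\rho$. The final pushes therefore make $h=\rho\chi+z$, and the final cuts change each height by at most $n$. All heights end at most $\rho+D+n\le2(j+1)D$. This gives (b).

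*Property (c).* At the start of a round, (4) gives $\|h\|_\infty\le3\rho+D$. Outside a spending, the pushes of the round move any height by at most $2\rho$, and the links and cuts move it by at most $2n$. During a spending, each height stays within $\max\{7j^2D,\rho\}=7j^2D$ of its value when the spending began. Thus

$$
\|h\|_\infty\le5\rho+D+2n+7j^2D\le7(j+1)^2D .
$$

The final pushes and cuts obey the same bound. ∎

The point of the construction is that each level multiplies the number of moves by $G$ but only adds to the range of the heights.

## 6. A MATCHING LEAVING RULE

### 6.1 Perturbation Vectors

Consider a unit problem with $N$ nodes and at most $k$ same-sign arcs. Call a node *marked* if it meets a same-sign arc, and call a set of nodes marked if it contains a marked node. There are at most $2k$ marked nodes.

Number the positions in the basis, and let each incoming arc take the position of the outgoing arc. For a set $Z$ of positions, let $H(B,Z)$ be the spanning graph formed by the arcs of $B$ outside $Z$. A component is *free* if it is a tree, with no self-loop. Since the basic columns are independent, there are exactly $|Z|$ free components.

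Each free component $K$ has a vector $r_K$, unique up to sign, that is $\pm1$ on $K$, zero elsewhere, and orthogonal to the arcs of $K$. If $K$ is unmarked, we take $r_K$ to be its indicator vector.

**Remark 5:** Let $g\ge1$ and $R=(4k+1)^{g-1}$. For every basis $B$ and nonempty set $Z$ of positions, there is an integer vector $d$ with $B^{-1}d>0$ and $\|d\|_1\le9N^3R$ that has the following property. Let $B'$ be any basis agreeing with $B$ outside $Z$, and let $Z'$ be the set of positions in $Z$ at which $(B')^{-1}d$ vanishes. Then every free component of $H(B',Z')$ contains at least $g+1$ marked free components of $H(B,Z)$.

**Proof:** Choose $w_1,\dots,w_{2k}\in\{1,\dots,R\}$ so that no signed sum of between 1 and $g$ of them, with distinct indices, is zero. This can be done greedily. At each step there are at most $R$ signed sums of fewer than $g$ earlier terms, and one of these sums is zero.

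Assign distinct indices to the marked free components of $H(B,Z)$. Choose an integer vector $e$, supported on one node of each free component, such that $r_K^Te=(N+1)w_i$ for the marked component with index $i$, and $r_K^Te=1$ for each unmarked component. Put

$$
M=3N^2R,\qquad d=M\,B\mathbf 1+e .
$$

Then $\|e\|_1<M$. Remark 1 gives $B^{-1}d>0$, and $\|d\|_1\le3NM=9N^3R$.

Let $K'$ be a free component of $H(B',Z')$. The vector $d$ lies in the span of the arcs of this graph, so $r_{K'}^Td=0$. Hence $r_{K'}^Te$ is a multiple of $M$ of magnitude less than $M$, and so it is zero.

Now $K'$ is a union of free components $K$ of $H(B,Z)$, and $r_{K'}$ is a signed sum of their vectors $r_K$. If none of them is marked, all the signs are positive and $r_{K'}^Te>0$. If between 1 and $g$ are marked, then $r_{K'}^Te$ is a nonzero multiple of $N+1$ plus an integer of magnitude at most $N$. Both cases are impossible. ∎

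### 6.2 The Rule and Its Convergence

In a nondegenerate pivot, let any blocking arc leave. On arriving at a new flow, replace each arc at capacity by its mirror, that is, substitute $U_j-x_j$ for $x_j$. This preserves the potentials and the set of same-sign arcs.

Let $Z_1$ be the set of positions with zero flow. It remains fixed during the stall, and we may assume it is nonempty. In a degenerate pivot with incoming column $a$ and representation $\lambda=B^{-1}a$, the blocking positions are those $j\in Z_1$ with $\lambda_j>0$.

The rule maintains vectors $d_1,\dots,d_p$ and nonempty sets $Z_1\supset\dots\supset Z_p$. Writing $x^i=B^{-1}d_i$, it keeps

$$
x^i\ge0\text{ on }Z_i,\qquad Z_{i+1}=\{j\in Z_i:x^i_j=0\},\qquad Z_{p+1}=\emptyset. \tag{6}
$$

**The Leaving Rule**

1. Set $p=1$, and obtain $d_1$ from Remark 5 for the current basis and $Z_1$.

2. In a degenerate pivot, let $i$ be the largest index for which $Z_i$ contains a blocking position. Among the blocking positions $j\in Z_i$, select one that minimizes $x^i_j/\lambda_j$, and pivot. Call $i$ the *level* of the pivot.

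3. Discard all vectors after $d_i$ and recompute $Z_{i+1}$. If it is empty, set $p=i$. Otherwise obtain $d_{i+1}$ from Remark 5 for the new basis and $Z_{i+1}$, and set $p=i+1$. Return to instruction 2.

**Theorem 3:** For $2\le k\le N$ and $g=\lceil t\rceil$, this rule limits every stall to $(37W^8)^{1+2\delta}$ pivots.

**Proof:** Consider a pivot of level $i$. The selected position is not in $Z_{i+1}$, so the minimum ratio $\theta$ is positive. The ratio test keeps $x^i$ nonnegative on $Z_i$. For $i'<i$, the vector $x^{i'}$ vanishes at the selected position and is therefore unchanged. Thus (6) is maintained.

The quantity $d_i^T\pi=c_B^Tx^i$ decreases by $\theta$ times the reduced cost of the incoming arc. The corresponding quantities for $i'<i$ do not change.

We have $R\le k^{4t}=W^4$. By Remark 1, $d_i^T\pi$ is a multiple of $\frac12$ of magnitude at most $9W^8$. Hence at most $36W^8$ pivots of level $i$ occur while one vector $d_i$ is in use.

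During that time, only positions in $Z_i$ are exchanged, so the property in Remark 5 applies to the current basis. By induction on $i$, every free component of $H(B,Z_{i+1})$ contains at least $(g+1)^i$ marked nodes. Since $Z_p$ is nonempty, $(g+1)^{p-1}\le2k$. Therefore

$$
p\le1+\frac{\log 2k}{\log(1+t)}\le1+2\delta .
$$

Let $T_i$ be the largest number of pivots made while one vector $d_i$ is in use, with $T_i=0$ for $i>1+2\delta$. Then $T_i+1\le(36W^8+1)(T_{i+1}+1)$, and the bound follows. ∎

The proof uses $k$ only to bound the number of marked nodes. Thus the bound for $k=N$ holds for any number of same-sign arcs.

## 7. LIMITS OF GENERALITY

We can now establish (1). The constants have not been optimized.

**Theorem 4:** Let $N\ge4$, $2\le k\le N$ and $W=NC\ge512$. Then

$$
W^{(1+\delta)/11000}\ \le\ L(N,C,k)\ \le\ W^{18(1+\delta)} .
$$

The lower bound is attained on one problem, independent of the leaving rule, with costs in $\{0,\dots,C\}$ and a nondegenerate starting basis.

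**Proof:** The upper bound follows from Theorem 3. For the lower bound, the problem of Theorem 1 is admissible whenever

$$
n\le k,\qquad 4n\le N,\qquad 16nQ\le W. \tag{7}
$$

If $\delta<1000$, take $n=1$ and $Q=\lfloor W/16\rfloor$, and push $Q$ times. This gives a stall of at least $W^{1/2}$ pivots, which suffices.

Now suppose $\delta\ge1000$. Then $W\ge k=(1+t)^\delta\ge2^{1000}$. Choose

$$
m=\lfloor k^{1/40}\rfloor,\qquad g=\lceil100t\rceil,\qquad \ell=\lfloor\delta/451\rfloor,\qquad G=\lfloor W^{1/10}\rfloor .
$$

We have $m\ge k^{1/41}$ and

$$
7g\le700(1+t)\le(1+t)^{11}=k^{11/\delta}.
$$

It follows that $(7g)^\ell\le k^{1/41}\le m$ and that $m/g\ge k^{1/100}$. Consequently

$$
n\le k^{1/20},\qquad D=64G^2n^6\le64W^{1/2},\qquad \binom mg\ge(m/g)^g\ge k^t=W .
$$

Put $Q=7(\ell+1)^2D$. Since $(\ell+1)^2\le7^\ell\le n$, we have $Q\le7nD$. Since also $g\le n$, both $2gD+1$ and $16nQ$ are at most

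$$
112n^2D\le7168\,W^{3/5}<W .
$$

Thus (3) and (7) hold. Theorems 1 and 2 give a stall of at least $G^\ell$ pivots against every leaving rule. Finally, $G\ge W^{1/11}$ and $\ell\ge(1+\delta)/1000$. ∎

The first consequence shows that the polynomial bound of Remark 2 cannot be extended to same-sign arcs. It also shows that uniform convergence cannot be recovered by allowing each potential its own direction, or polynomially many changes of direction.

**Corollary 1:** $L(N,1,N)=N^{\Theta(\log N)}$. For each large $N$, there is a unit problem with at most $N$ nodes, $O(N^2)$ arcs and costs in $\{0,1\}$ on which every leaving rule can be forced to reverse the direction of some potential $N^{\Omega(\log N)}$ times within one stall.

**Proof:** Here $t=1$ and $\delta=\log N$. The problem of Theorem 1 has $O(n^2Q)=O(N^2)$ arcs. Every pivot of the stall changes one of the $n$ heights by 1, and no height can move more than $2Q$ times in succession in the same direction. In a stall of $T$ pivots, some height therefore reverses at least $T/(2nQ)-1$ times. By (7), $2nQ\le N$. ∎

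The second consequence locates the point at which a polynomial guarantee is lost.

**Corollary 2:** Let $C$ and $k$ be functions of $N$, with $C$ polynomially bounded and $2\le k\le N$. Then $L(N,C,k)$ is polynomially bounded if and only if $k\le(\log N)^{O(1)}$.

**Proof:** By Theorem 4, $L$ is polynomially bounded exactly when $\delta$ is bounded. If $\delta\le a$, then $k\le(1+\log W)^a$. Conversely, if $k\le(\log W)^a$, then $t\ge\log W/(a\log\log W)$, and hence $\delta\le a+o(1)$. ∎

The lower bound also separates the assignment problem, to which Remark 2 applies after the rows on one side are negated, from its nonbipartite analogue.

**Corollary 3:** For each large $N$, there is a multigraph with at most $N$ nodes and edge costs in $\{0,\dots,N\}$ whose fractional perfect matching problem

$$
\min\Bigl\{c^Tx:\ \sum_{e\ni v}x_e=1\text{ for all }v,\ x\ge0\Bigr\}
$$

has a feasible basis from which every leaving rule can be forced to stall for $N^{\Omega(\log N)}$ pivots.

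**Proof:** Take $n$ and $Q$ from the proof of Theorem 4 with $C=1$ and $k=N$. Use the $2n$ terminals and a separate triangle. The frame consists of the edges $i^+i^-$, with flow 1, and the edges of the triangle, with flow $\frac12$. All frame edges cost 0.

For $0\le\gamma\le4Q$, let $[v;\gamma]$ be an edge of cost $\gamma$ from $v$ to a fixed node of the triangle, and let $[u,v;\gamma]$ be an edge $uv$ of cost $\gamma$. The potentials on the triangle are zero, so the reduced costs and the relations (2) are as in Theorem 1. Start from the frame and the pins $[i^+;Q]$, and apply the last part of that proof. ∎

Two restrictions on these results should be noted. First, the upper bound is proved only for multipliers $\pm1$. The lower bound applies to any class of generalized networks that contains the unit problems. Second, the incoming arcs are chosen adaptively by an adversary. This is the freedom that the SC algorithm allows, and the setting in which its guarantee holds. We have not shown that a particular entering rule, such as Dantzig's rule or cyclic pricing, produces these stalls. Our results show that, with polynomially bounded costs and more than polylogarithmically many same-sign arcs, a polynomial bound on stalling from every feasible basis requires some control of the incoming arc.
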